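# Imitation can delay learning exponentially in games with many players

Claude

*Autonomous unpublished manuscript*

Keywords: imitation, innovation, speed of convergence, potential games

**Abstract**

Cartwright (2003) showed that players who imitate and innovate almost surely reach a Nash, imitation $\varepsilon$-equilibrium of a large coordination game if they refer to bounded cliques of similar players. We show that with $n$ players the worst-case expected waiting time is $e^{\Theta(n)}$. For any innovation probability in $(0,1)$ and any clique size $U\ge3$, we construct two-strategy games that meet all of his conditions and in which members of a clique are arbitrarily similar. Either heuristic alone comes to rest in $O(\log n)$ expected periods. From a suitable initial state, and at any small revision probability, the two together keep a fixed fraction of players far from a best reply for exponentially long.

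We then consider two-strategy potential games with finitely many attributes and Lipschitz payoffs, again at small revision probabilities. If payoffs within a clique differ by at most $d$, the critical clique size is $\log_2(\varepsilon/d)+O(\log\log(\varepsilon/d))$. Below it, learning always takes $O(\log^2 n)$ expected periods. Above it, learning can take exponentially long.

## 1 Introduction

A proof that learning converges is useful for prediction only if the wait is not too long. This matters most in games with many players, where an event of positive probability may require a large part of the population to act together. We ask how long the wait can be when players learn by imitation and innovation.

Our starting point is the main theorem of Cartwright (2003). Each player sometimes copies the most successful member of her reference group. At other times she adopts a strategy that would raise her payoff by more than $\varepsilon$. If the game is a large coordination game, and reference groups are cliques of bounded size whose members are similar, then play converges almost surely to a state that is stable under both heuristics. The similarity required does not depend on the size of the cliques. Cartwright leaves the speed of convergence open, and suggests that imitation may help in the short run without doing harm in the long run.

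Our first result shows that no polynomial time bound can be added to his theorem. In Theorem 1 every hypothesis holds, there are two strategies, and cliques may have just three members who are as similar as one likes. Innovation alone reaches a Nash $\varepsilon$-equilibrium in $O(\log n)$ expected periods. Once players also imitate, there is an initial state from which, at any small revision probability, a fixed fraction of them could gain an arbitrarily large prescribed amount in each of the first $e^{cn}$ periods. Theorem 2 gives a matching upper bound of $e^{Cn}$ for all the games that his theorem covers.

We next ask whether more structure restores fast learning. For two-strategy potential games with finitely many attributes, Lipschitz payoffs and small revision probabilities, the answer depends on clique size. Let $d$ bound the payoff differences within cliques of size $U$. Theorem 3 gives convergence in $O(\log^2n)$ expected periods whenever $d$ is below a constant times $\varepsilon2^{-U}/(U\log U)$. For large $U$, Theorem 4 gives exponential delay with $d$ of order $\varepsilon U^42^{-U}$. Thus fast learning requires a similarity that is exponentially finer than the one needed for convergence, and the base of the exponent is exactly two.

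Exponential delays are known for other reasons. Arieli and Young (2016) show that better reply dynamics can be exponentially slow in weakly acyclic population games. In the games of our Theorem 1, better replies cannot cycle under any timing of moves, and on their own they are fast. Penna and Viennot (2016) obtain an exponential bound in a coordination game, caused by overshooting when too many players revise at once. Our lower bounds hold however small the revision probability is.

The closest positive result is due to Ackermann, Berenbrink, Fischer and Hoefer (2008). They prove fast convergence of imitation to approximately stable states in symmetric congestion games, and also study adding exploration. Their players are identical and copy a strategy only if it would improve their own payoff. Their exponential lower bound concerns sequential imitation in games whose description grows with the population. Theorems 3 and 4 measure how far, when imitation takes place in cliques, one can depart from identical players before speed is lost.

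Section 2 sets out the model. Section 3 treats coordination games and Section 4 treats potential games. Section 5 concludes.

## 2 The model

### 2.1 Large games

There are $n$ players and a set of $K$ pure strategies. A *state* $\sigma$ lists the strategy of each player. Games are induced from a *pregame*, as in Wooders, Cartwright and Selten (2001). Each player has an attribute in a compact metric space $\Omega$. Her payoff $u_i$ is determined by her attribute, her strategy, and the number of other players of each attribute who use each strategy.

**Large game property:** For each $\beta>0$ there are $\delta_c(\beta),\rho>0$ such that, for large $n$, each of the following changes every payoff $u_i(s,\sigma_{-i})$ by less than $\beta$:

1. moving every attribute by less than $\delta_c(\beta)$;
2. changing the numbers of players of each attribute using each strategy by less than $\rho n$ in total.

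**Coordination game:** A game is a *coordination game with bound $L$* if the total payoff $\sum_iu_i$ rises whenever at least $L$ players change strategy and each of them strictly gains. Bound 1 is the strongest requirement.

### 2.2 The reference network

The players are partitioned into *cliques*, and each refers to the members of her own clique. A clique is *unanimous* if its members all use the same strategy, and *split* otherwise. The *dissimilarity* of the network is
$$d=\max|u_i(s,\sigma_{-i})-u_j(s,\sigma_{-j})|,$$
where the maximum is over states $\sigma$, strategies $s$, and players $i,j$ in the same clique.

### 2.3 The dynamic

A *success example* of a player is a highest-earning member of her clique. An *innovation opportunity* is a strategy that would raise her payoff by more than $\varepsilon$.

In each period each player independently revises with probability $p$. A revising player *innovates* with probability $\lambda$, choosing uniformly among her innovation opportunities and staying put if she has none. Otherwise she *imitates*, copying a uniformly chosen success example. We write $\mathcal I(\varepsilon,\lambda,p)$ for this process. It is one of the dynamics admitted by Cartwright (2003).

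For $0<\lambda<1$, a state is absorbing exactly when every clique is unanimous and nobody has an innovation opportunity. These states are the *Nash, imitation $\varepsilon$-equilibria*.

Theorem 2 of Cartwright (2003) proves almost sure absorption for large $n$ under the following conditions. The pregame has the large game property. The game is a coordination game with bound $L$. Clique sizes are at least $\max\{3,L\}$ and at most a fixed $U$. Attributes within a clique are closer than $\delta_c(\varepsilon/3)$. Exchanging the attributes of two members of a clique shows that the last condition gives $d\le\varepsilon/3+o(1)$.

### 2.4 Limit paths

Both lower bounds use a deterministic approximation of a standard kind; see Benaïm and Weibull (2003) and Roth and Sandholm (2013). We prove the version that we need.

Consider a family of games indexed by $n$, with cliques of size $U$. Let $z(\sigma)$ be a vector of fixed dimension, each coordinate of which is $1/n$ times a sum over cliques of uniformly bounded functions of the clique's strategies. Its *drift* is the bounded vector
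$$b(\sigma)=p^{-1}\,E[z(\sigma(t+1))-z(\sigma)\mid\sigma(t)=\sigma].$$
Fix $T>0$. A sequence of states is *$\zeta$-regular* if
$$\Big\|z(\sigma(t))-z(\sigma(0))-p\sum_{s<t}b(\sigma(s))\Big\|_\infty\le\zeta\qquad\text{for all }t\le T/p.$$
A *limit path* is a uniform limit on $[0,T]$ of functions $t\mapsto z(\sigma(\lfloor t/p\rfloor))$ built from $\zeta$-regular sequences, with $n\to\infty$, $p\to0$ and $\zeta\to0$.

Limit paths are Lipschitz. Suppose that, for $z$ in an open set, a linear function of $b$ is bounded by a continuous function of $z$ up to a vanishing error. Summing and taking limits shows that $\dot z$ obeys the same bound at almost every time spent in that set. Statements about derivatives are meant in this sense.

**Lemma 1:** *Let $\mathcal A$ be closed and $\mathcal O$ open. Suppose that every limit path starting in $\mathcal A$ reaches the interior of $\mathcal A$ at some time $\tau\in(0,T)$, and lies in $\mathcal O$ on $[0,\tau]$. Then there are $c,p_0>0$ such that, for large $n$, all $p\le p_0$ and every initial state with $z\in\mathcal A$, with probability at least $1-e^{-cn}$ we have $z(\sigma(t))\in\mathcal O$ for all $t\le e^{cn}$.*

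**Proof:** There is $\zeta>0$ such that, if $n\ge1/\zeta$ and $p\le\zeta$, every $\zeta$-regular sequence starting in $\mathcal A$ returns to $\mathcal A$ in some period in $[1,T/p]$ without leaving $\mathcal O$. Otherwise the Arzelà–Ascoli theorem, applied to counterexamples with $\zeta\to0$, would give a limit path that violates the hypothesis.

Given the current state, cliques move independently. Each changes with probability at most $Up$, and its change moves $z$ by $O(1/n)$. Hence each coordinate $\xi$ of the centered increment of $z$ has conditional moment generating function $Ee^{an\xi}\le e^{Cpna^2}$ for $|a|\le1$, where $C$ does not depend on $p$.

By the maximal inequality for nonnegative supermartingales, regularity fails with probability $O(e^{-a\zeta n+CTa^2n})$ for $0<a\le1$. For small $a$ this is at most $e^{-3cn}$, for some $c>0$. Apply the strong Markov property and a union bound to the first $\lceil e^{cn}\rceil$ returns. ■

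## 3 Slow learning in coordination games

We set $\varepsilon=1$ in our examples. Other values follow by rescaling payoffs.

### 3.1 An example

**Example 1:** Fix $\lambda\in(0,1)$ and $H\ge1$, and put
$$\gamma=\frac{\lambda(1-\lambda)e^{-12/\lambda}}{240},\qquad\theta=\frac{\lambda\gamma}{10},\qquad\langle v\rangle=\min\{1,\max\{0,v/\theta\}\}.$$
The strategies are 0 and 1. An attribute is a *class* $X$, $Y$ or $Z$ together with a number $a\in[-\frac14,\frac14]$. The distance between attributes is $|a-a'|$, plus one if their classes differ.

Let $x$ and $y$ be $3/n$ times the numbers of $X$-players and $Y$-players who use strategy 1. Define
$$F=x-y+\tfrac18,\qquad G=\operatorname{median}\{x-\tfrac14,\;y-\tfrac12,\;x-\tfrac12+\gamma\}.$$
Let $\varphi(x)$ equal 1 for $x\le0.4$, equal $2H$ for $x\ge0.45$, and be linear in between. The *losses* of the two strategies are
$$\ell_X(0)=\varphi(x)\langle F\rangle\langle\tfrac12-x\rangle,\qquad\ell_X(1)=2H\langle-F\rangle\langle\tfrac12-2\gamma-x\rangle,$$
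$$\ell_Y(0)=2H\langle G\rangle,\qquad\ell_Y(1)=2H\langle-G\rangle.$$
In each class at most one strategy has a positive loss. Payoffs are as follows.

- A player of attribute $(X,a)$ earns $-a-(1+a)\ell_X(0)$ from strategy 0, and $-a-\ell_X(1)$ from strategy 1.
- A $Y$-player earns $-\ell_Y(s)$ from strategy $s$.
- A $Z$-player earns $C_0s+\frac3n(V_n(x,y)-W)$ from strategy $s$, where $W$ is the total payoff of classes $X$ and $Y$.

The function $V_n$ takes values in $[0,1]$ and is chosen after Lemma 2. The second term of a $Z$-player's payoff is therefore bounded. We take $C_0$ to exceed twice that bound by more than one.

Given $U\ge3$, $\delta\in(0,\frac14]$ and $n$ divisible by $3U$, put $n/3$ players in each class and divide each class into cliques of size $U$. An $X$-clique has one *leader* with $a=-\delta$ and $U-1$ *followers* with $a=\delta$. All other players have $a=0$. ♦

Call a change in $(x,y)$ a *step* if each coordinate that changes moves away from a strategy with positive loss, evaluated before the change. Steps may be of any size.

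**Lemma 2:** *Every sequence of steps in $[0,1]^2$ divides into at most eight consecutive phases, in each of which each class is permitted to move in only one direction.*

**Proof:** Partition the square into four regions.

| Region | Restriction on steps | Condition that persists within the region |
|---|---|---|
| 1. $\frac38<x<\frac12-2\gamma$, $y>\frac12$ | $G>0$, so $y$ cannot fall | $F\le0$ |
| 2. $x\le\frac38$, $y>\frac12$ | $F<0$, so $x$ cannot rise | $G\le0$ |
| 3. $x<\frac12-2\gamma$, $y\le\frac12$ | $G\le0$, so $y$ cannot rise | $F\ge0$ |
| 4. $x\ge\frac12-2\gamma$ | $\ell_X(1)=0$, so $x$ cannot fall | $G\ge0$ |

By the middle column, a step never leads to a region with a lower number. The last column follows because $F$ increases in $x$ and decreases in $y$, while $G$ is nondecreasing in both. In each region the unrestricted coordinate can move in only one direction before the stated condition holds, and only in the other direction afterwards. This gives two phases per region. ■

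Sequences of steps on the grid $\frac3n\mathbb Z^2\cap[0,1]^2$ are therefore finite, so they cannot cycle. Choose $V_n$ to increase strictly along every step on this grid, and to be zero off the grid.

### 3.2 The lower bound

**Theorem 1:** *Fix $\lambda\in(0,1)$ and $H\ge1$. The pregame of Example 1 has the large game property. For every $U\ge3$ and $\delta\in(0,\frac14]$, and all large $n$ divisible by $3U$, the following hold.*

1. *The game is a coordination game with bound 1, and attributes within a clique are at most $2\delta$ apart.*
2. *From any state and for any fixed $p\in(0,1]$, innovation alone, $\mathcal I(1,1,p)$, reaches a Nash 1-equilibrium in $O(\log n)$ expected periods. Imitation alone, $\mathcal I(1,0,p)$, makes all cliques unanimous in $O(\log n)$ expected periods.*
3. *There are $c,p_0>0$, independent of $n$, and an initial state with the following property. For every $p\le p_0$, under $\mathcal I(1,\lambda,p)$ and with probability at least $1-e^{-cn}$, in every period $t\le e^{cn}$ at least $cn$ players could each gain more than $H$ by switching.*

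**Proof:** Apart from the term $3V_n/n=O(1/n)$, payoffs are Lipschitz in the parameters $a$ and in the proportions of players of each attribute using each strategy. A change of attribute smaller than one preserves a player's class. This gives the large game property.

*Part 1.* The total payoff is $V_n(x,y)$ plus $C_0$ times the number of $Z$-players using 1. Suppose that some players switch and all of them gain. Every $Z$-player among them moves from 0 to 1. If there is such a player, the total rises by at least $C_0-1>0$.

Otherwise all movers are in $X$ or $Y$. A player with zero loss already has her greatest possible payoff, so each mover had a positive loss. The change is then a step, and $V_n$ rises.

*Part 2.* Under innovation alone every change in $(x,y)$ is a step, so there are at most eight phases. Fix a phase and one of the four attributes present. The set of players of that attribute who have not yet moved in the permitted direction can only shrink. They all have innovation opportunities in the same periods, and each takes hers with probability $p$. The expected number of such periods is therefore $O(\log n)$.

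Under imitation alone, unanimous cliques stay unanimous. Each split clique becomes unanimous with probability at least $(p/U)^U$ per period. This proves Part 2.

*Part 3.* Let $x_F$ and $x_L$ be the shares of followers and of leaders who use 1. Put $D=x_F-x_L$ and $z=(x,y,D)$. Limit paths satisfy:

- (a) $|\dot x|\le1$ and $-y\le\dot y\le1-y$.
- (b) If $G>\theta$ then $\dot y\ge\lambda(1-y)$. If $G<-\theta$ then $\dot y\le-\lambda y$.
- (c) If $F>\theta$ and $x<\frac12-\theta$ then $\dot x\ge\lambda/6$.
- (d) If $F<-\theta$ and $x<\frac12-2\gamma-\theta$ then $\dot x\le-\lambda x$.
- (e) If $F<0$ or $x>\frac12$ then $\dot x\le-(1-\lambda)(1-1/U)D$.
- (f) $\dot D\ge-2|D|$ always, and $\dot D\ge-2|D|+0.4\lambda$ if $F>\theta$ and $x<0.4$.

Property (a) is immediate. In (b), (c) and (d), every member of the class who uses the loss-free strategy earns more than every member who does not. So imitation never works against the stated direction. In (b) and (d), all users of the other strategy have an innovation opportunity. In (c) the followers using 0 have one, and they form a share of at least $1-x-1/U\ge1/6$ of the class.

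Let $\pi$ be the probability that a random success example in a random $X$-clique uses 1. In (e) we have $\ell_X(0)=0$. Nobody innovates to 1, and a leader who uses 0 is the unique success example of her clique. Thus $\pi\le x_L$, and the drift of $x$ is at most $(1-\lambda)(x_L-x)$. This is (e).

For (f), let $i_F^+,i_L^+\in\{0,1\}$ indicate whether a follower or a leader would gain more than one by switching to 1. Define $i_F^-,i_L^-$ likewise for switching to 0. The payoffs give $i_F^+\ge i_L^+$ and $i_F^-\le i_L^-$. Both $x_F$ and $x_L$ are drawn by imitation towards $\pi$, so the drift of $D$ is
$$-(1-\lambda)D-\lambda(i_L^++i_L^-)D+\lambda(i_F^+-i_L^+)(1-x_F)+\lambda(i_L^--i_F^-)x_F.$$
This is at least $-2|D|$. When $F>\theta$ and $x<0.4$, followers gain $1+\delta$ by switching to 1 and leaders gain $1-\delta$. Then $i_F^+-i_L^+=1$ and $x_F\le1.5x<0.6$, which gives (f).

Put $T=11/\lambda$ and $\kappa=e^{-T}/2$, and let
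$$\mathcal A=\{x\le0.3,\ F\ge2\theta,\ D\ge0,\ y\ge\kappa\}.$$
Take a limit path starting in $\mathcal A$, so that initially $y\le0.425$. By (f), $D(t)\ge e^{-2(t-s)}D(s)\ge0$ for $s\le t$. By (e), $x$ never exceeds $\frac12$. We follow the path through four stages.

*Stage 1: $x$ rises.* While $x<\frac12-\gamma-\theta$, properties (b) and (c) make $x$ rise and $y$ fall, preserving $F>\theta$ and $G<-\theta$. Crossing $[0.3,0.4]$ takes time at least $0.1$. At the end of that crossing, (f) gives
$$D\ge0.2\lambda(1-e^{-0.2})\ge\lambda/30.$$
The further rise from $\frac12-\gamma-\theta$ to $\frac12-\gamma+2\theta$ takes time at most $18\theta/\lambda<0.02$. During it $y<0.45$ and $F>\theta$. The stage ends by time $3/\lambda$.

*Stage 2: $y$ rises.* While $y\le0.55$, property (c) prevents $x$ from falling below $\frac12-\gamma+2\theta$. Hence $G>\theta$, and $y$ reaches $0.55$ by time $4/\lambda$.

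*Stage 3: $x$ falls to $\frac14+\theta$.* Until it does so, $G>\theta$ and $y$ keeps rising. If the stage has not ended by time $5/\lambda$, then $y>0.8$ and $F<-\theta$ from that time on. During the next unit of time $D\ge(\lambda/30)e^{-12/\lambda}$, so (e) lowers $x$ by at least $4\gamma$. Property (d) then applies. The stage ends by time $7/\lambda$, with $y\ge0.55$.

*Stage 4: $y$ falls.* By (d), $x$ falls to $\frac14-2\theta$ in time at most $15\theta/\lambda<0.02$. During this time $y>\frac12$ and $F<-\theta$. Thereafter, while $F<-\theta$, both coordinates fall and $G<-\theta$.

When $F$ first reaches $-\theta$ we have $y<\frac38$. From then until $F$ first reaches $3\theta$, the inequality $y<0.4$ implies $x=F+y-\frac18<0.3$, and hence $G<-\theta$. So $y$ continues to fall. Since $F\ge\frac18-y$ and $\dot y\le-\lambda y$, the value $F=3\theta$ is reached before time $T$.

At that moment $x<0.3$, $D>0$ and $y\ge0.55e^{-T}>\kappa$. The path is thus in the interior of $\mathcal A$.

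By (a), $\kappa^2<y<1-\kappa^2$ throughout. The four stages then show that the path stays in the open set
$$\mathcal O=\{|G|>\theta,\ \kappa^2<y<1-\kappa^2\}\cup\{F>\theta,\ 0.45<x<\tfrac12-\theta\}\cup\{F<-\theta,\ 0.2<x<0.3\}.$$
For large $n$, at every state in $\mathcal O$ at least $\kappa^2n/3$ players could gain $3H/2$ or more. Start with all $X$-players at 0 and with $y=\frac1{16}+O(1/n)$, and apply Lemma 1. ■

### 3.3 A matching upper bound

**Lemma 3:** *Fix a pregame with the large game property, an integer $L$ and $\theta>0$. There is $C$ such that, for large $n$, in every induced coordination game with bound $L$, any sequence of unilateral switches that each gain at least $\theta$ has length at most $Cn$.*

**Proof:** Partition $\Omega$ into $J$ cells of small diameter. Let $w(\sigma)$ count the players by cell and strategy. Replace attributes by cell representatives and use both parts of the large game property. This gives $\rho>0$ such that, for large $n$,
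$$|u_i(s,\sigma_{-i})-u_j(s,\sigma'_{-j})|<\theta/3\tag{1}$$
whenever $i$ and $j$ share a cell and $\|w(\sigma)-w(\sigma')\|_1\le\rho n$.

We shadow the sequence by an integer count vector $\tilde w$ that moves in blocks. Take a large integer $m$, then a small $\beta>0$, and put $b=\lfloor\beta n\rfloor$. Call a cell $c$ *big* if it has $n_c\ge n/m$ players. On the other cells, freeze $\tilde w$ at the initial value of $w$.

On a big cell, start with counts that sum to $n_c$ and lie within one of $(1-1/m)w_{cs}+n_c/(mK)$. Whenever the cumulative number of switches from $s$ to $s'$ in that cell reaches a multiple of $mb$, move $(m-1)b$ units of $\tilde w$ from $s$ to $s'$. At all times,
$$\big|\tilde w_{cs}-(1-1/m)w_{cs}-n_c/(mK)\big|\le Kmb+1.$$
So $m$ and $\beta$ can be chosen, depending only on $J,K,\rho$, such that $\tilde w\ge0$ and $\|\tilde w-w\|_1\le\rho n/4$ throughout.

Realize each block move as a simultaneous switch by $(m-1)b\ge L$ players, starting from any state with counts $\tilde w$. By (1), each of them gains more than $\theta/3$, so the total payoff rises. If $\tilde w$ ever repeated, the intervening block moves could be repeated forever, which is impossible in a finite game. There are therefore at most $M=(2/\beta+2)^{JK}$ block moves.

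Consider a stretch between block moves, beginning at a state $\sigma^0$. During it $w$ stays within $\rho n/2$ of $w(\sigma^0)$. By (1), each switch by player $i$ strictly raises $u_i(\cdot,\sigma^0_{-i})$, so she switches fewer than $K$ times. The whole sequence has length at most $(M+1)Kn$. ■

**Theorem 2:** *Fix a pregame with the large game property, $\varepsilon>0$, $U$, $d_0<\varepsilon/2$, $\lambda\in(0,1)$ and $p\in(0,1]$. There is $C$ with the following property for large $n$. In any induced coordination game with bound $L\le U$, with cliques of size at most $U$ and dissimilarity at most $d_0$, the dynamic $\mathcal I(\varepsilon,\lambda,p)$ is absorbed in at most $e^{Cn}$ expected periods from every state.*

**Proof:** Put $\theta=(\varepsilon-2d_0)/4$. Choose $\rho>0$ so that changing the strategies of at most $\rho n$ players changes each $u_i(s,\cdot)$ by less than $\theta$. We run the path in Cartwright's proof in many cliques at once.

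In the first period, every clique becomes unanimous by copying one success example. In each later period:

- every clique that was split by an innovation in the preceding period copies its innovator;
- in as many unanimous cliques as possible, up to $\lfloor\rho n/(4U)\rfloor$, one member takes an innovation opportunity;
- nobody else switches.

At most $\rho n/2$ players switch in each of these later periods. In the period after an innovation, the innovator earns at least $\varepsilon-d_0-2\theta>0$ more than the rest of her clique. So the prescribed copying is possible.

If the switches are performed one at a time, each gains at least $\varepsilon-2d_0-2\theta>\theta$. By Lemma 3 the path has $O(n)$ switches, and it stops only at an absorbing state.

A unanimous clique with no innovation opportunity stays put automatically. In each period after the first, the number of other cliques is at most a constant times the number of switches prescribed. Each of them acts as prescribed with probability bounded below by a positive constant. So from every state, absorption within $O(n)$ periods has probability at least $e^{-O(n)}$. Repeating the attempt gives the bound. ■

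### 3.4 Discussion

For small $\delta$, Example 1 meets every condition of Cartwright's theorem, however small a distance between attributes is demanded. Theorems 1 and 2 therefore show that the worst-case expected time under those conditions is $e^{\Theta(n)}$, for fixed $\lambda$ and fixed small $p$.

The delay has a simple cause. Better replies carry the population around most of a loop and then stop, because $x$ cannot fall through a narrow gap just below $\frac12$. Earlier in the loop, however, followers innovated while their leaders did not. When the incentive disappears, some followers go back to copying their slightly better paid leaders. This carries $x$ across the gap, and the loop starts again. Class $Z$ plays no part in the dynamics. It serves only to express the absence of improvement cycles through the total payoff, as the definition of a coordination game requires.

Lemma 3 also clarifies the role of imitation. In every sufficiently large game covered by Cartwright's theorem, innovation by one player at a time reaches a Nash $\varepsilon$-equilibrium after $O(n)$ switches. Imitation adds conformity, but it is not needed for reaching approximate Nash equilibrium in these games.

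## 4 Potential games and the size of cliques

**Lipschitz potential game:** A *$(J,\Lambda)$-potential game* has two strategies and at most $J$ attributes, with payoffs determined as in Section 2.1. It satisfies $|u_i|\le\Lambda$, and a switch by one player changes each $u_i(s,\cdot)$ of another by at most $\Lambda/n$. It also has an exact potential in the sense of Monderer and Shapley (1996): a function of the state whose change under any unilateral switch equals the mover's gain.

In these games, a sequence of switches that each gain $\theta$ has length at most $2\Lambda n/\theta$. The proof of Theorem 2 therefore gives almost sure convergence for large $n$ whenever $d\le d_0<\varepsilon/2$, for any fixed clique size.

### 4.1 Fast learning in small cliques

We first bound how long changing payoffs can keep a clique split. We use the inequality of Harris (1960): increasing events in independent real random variables are nonnegatively correlated, and so are decreasing events.

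**Lemma 4:** *Consider a clique of at most $U$ players with two strategies. Fix an arbitrary sequence of tables, one per period, assigning a payoff to each member and each of her strategies. In each period, let each member independently copy a uniformly chosen success example with probability $q>0$. After $\ell=\lceil q^{-1}\ln2U\rceil$ periods the clique is unanimous with probability at least $2^{-U}$.*

**Proof:** Label the strategies 0 and 1. Let $f_t(\sigma)$ be the fraction of success examples who use 1. Changing one member from 0 to 1 removes a payoff entry labelled 0 and adds one labelled 1. So $f_t$ is nondecreasing in $\sigma$.

Member $i$ next uses 1 with probability $(1-q)\sigma_i+qf_t(\sigma)$. The final state can therefore be written as an increasing function of independent uniform variables. Taking expectations in this recursion gives
$$P(\sigma_i(\ell)=1)=(1-q)^\ell\sigma_i(0)+a,$$
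where $a\ge0$ does not depend on $i$. Similarly $P(\sigma_i(\ell)=0)\ge a'\ge0$, where $a+a'=1-(1-q)^\ell\ge1-1/(2U)$.

By Harris's inequality and convexity, the probability of unanimity is at least
$$a^U+a'^U\ge2^{1-U}\big(1-1/(2U)\big)^U\ge2^{-U}.\qquad■$$

**Theorem 3:** *Fix $J,\Lambda,U$, $\varepsilon>0$ and $\lambda\in(0,1)$, and put $B=U2^U(1+\ln2U)$. Fix $p\in(0,1]$ with $p\le\varepsilon/(24B\Lambda)$. In any $(J,\Lambda)$-potential game with cliques of size at most $U$ and dissimilarity*
$$d\le\frac{\varepsilon}{24B},$$
*the dynamic $\mathcal I(\varepsilon,\lambda,p)$ is absorbed in $O(\log^2n)$ expected periods from every state. The implied constant depends only on the fixed parameters.*

**Proof:** Put $q=(1-\lambda)p$ and take $\ell$ as in Lemma 4. Let $T$ be a multiple of $\ell$. Let $I$ and $M$ be the expected numbers of switches by innovation and by imitation in the first $T$ periods.

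*The potential.* On its own, an innovation raises the potential by more than $\varepsilon$. An imitation lowers it by at most $d$, because a player $i$ who copies a success example $j$ has
$$u_i(\sigma_j,\sigma_{-i})\ge u_j(\sigma)-d\ge u_i(\sigma)-d.$$
If $k$ players switch together, the change in potential differs from the sum of their individual gains by at most $\Lambda k(k-1)/n$. Conditional on the state, $E[k(k-1)]\le pn\,E[k]$. The range of the potential is at most $2\Lambda n$, so
$$(\varepsilon-\Lambda p)I\le(d+\Lambda p)M+2\Lambda n.\tag{2}$$

*The number of imitations.* The *kind* of a clique is the list of its members' attributes. Let $z_t$ count cliques by kind and configuration of strategies. This vector has bounded dimension. Let $N_t$ be the number of split cliques.

In period $t$, all players with the same attribute and strategy have the same payoff. This defines one payoff table for all cliques, with unused entries filled in arbitrarily. Let $Q_t$ be the corresponding transition matrix of the process in Lemma 4.

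Undo the innovations of period $t$. The resulting count vector has conditional mean $z_tQ_t$ and is a sum of independent contributions. Hence
$$z_{t+1}=z_tQ_t+e_t,\qquad\sum_{t<T}E\|e_t\|_1\le2I+C\sqrt n\,T.$$
Lemma 4 holds for every sequence of tables, and so applies to each realized product $Q_t\cdots Q_{t+\ell-1}$. Thus
$$N_{t+\ell}\le(1-2^{-U})N_t+\sum_{s=t}^{t+\ell-1}\|e_s\|_1.$$
Summing over blocks of $\ell$ periods gives $\sum_{j<T/\ell}EN_{j\ell}\le2^U(n+2I+C\sqrt n\,T)$.

Only an innovation can split a unanimous clique, and period $t$ has at most $qUN_t$ imitative switches in conditional expectation. Since $q\ell\le1+\ln2U$,
$$M\le qU\ell\Big(\sum_{j<T/\ell}EN_{j\ell}+I\Big)\le B(n+3I+C\sqrt n\,T).$$
Substitute this into (2), using $d+\Lambda p\le\varepsilon/(12B)$ and $\varepsilon-\Lambda p\ge\varepsilon/2$. We obtain
$$I+M=O(n+\sqrt n\,T).\tag{3}$$

*Absorption.* Divide time into *epochs*, starting a new one as soon as the current one has seen $\varepsilon n/(8\Lambda)$ switches. Within an epoch each $u_i(s,\cdot)$ varies by at most $\varepsilon/8$. Call a period *open* if a member of some unanimous clique has an innovation opportunity.

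Suppose that this happens in a clique of kind $\kappa$ that is unanimous on $s$, and let $s'$ be the other strategy. For large $n$, throughout the epoch, every clique of kind $\kappa$ has a member whose payoff from $s'$ exceeds her payoff from $s$ by more than $\varepsilon/2>2d$. In such cliques every member prefers $s'$, and every user of $s'$ earns more than every user of $s$. So none of their members switches to $s$.

The set of cliques of kind $\kappa$ that are unanimous on $s$ can therefore only shrink. They have opportunities in the same periods, and in each such period each leaves the set with probability at least $\lambda p$. There are boundedly many kinds, so an epoch has $O(\log n)$ open periods in expectation.

In a period that is not open, unanimous cliques stay put, and each split clique becomes unanimous with probability at least $(q/U)^U$. A run of such periods thus ends, or reaches absorption, in $O(\log n)$ expected periods. So each epoch contains $O(\log^2n)$ expected periods before absorption, whatever its initial state.

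Take $T=\ell\lceil\sqrt n\rceil$. By (3), the expected number of epochs that begin before $T$ is $O(1)$. The absorption time $\tau$ therefore satisfies $E\min\{\tau,T\}=O(\log^2n)$ from every state. For large $n$ this gives $P(\tau>T)\le\frac12$. Restarting every $T$ periods completes the proof. ■

### 4.2 Slow learning in larger cliques

The next example shows that the factor $2^{-U}$ cannot be improved.

**Example 2:** Fix $\lambda\in(0,1)$. We choose $U$ large, then $r>0$ small, then $n$ large and divisible by $2U$. Put
$$V=U-1,\qquad v=\frac{1-\lambda}2,\qquad\theta=\frac v{32},\qquad w=\frac{10^6\,U^32^{-U}}{\lambda(1-\lambda)^2}.$$
The strategies are $\pm1$. There are two classes, $X$ and $Y$, of $n/2$ players each. Every clique lies within one class and has $V$ *leaders* and one *follower*. Class and role make up the four attributes.

Let $x,y$ be the mean strategies of the two classes, and $x',y'$ the mean strategies of their followers. Write $\xi=x/r$ and $\eta=y/r$.

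Choose a smooth odd function $S$ with $0\le S'\le1$, with $S'=1$ on $[-w,w]$, and with $S'=0$ outside $[-2w,2w]$. Then $|S|\le2w$. Put
$$P(\xi,\eta)=2\xi S(\eta)-2\eta S(\xi).$$
The closed set
$$\mathcal E=\{\eta\le-3\}\cup\{\eta\le2,\ \xi\ge1+\theta\}\cup\{\tfrac12\le\eta\le2,\ \xi\ge-1+\theta\}$$
is at positive distance from $-\mathcal E$. Choose a smooth odd $g:\mathbb R^2\to[-1,1]$ that equals 1 on $\mathcal E$. Choose also a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and 0 outside $[-\frac12,\frac12]$.

Writing $P_\eta$ for the partial derivative, define
$$G=8w\,g\,\chi(P_\eta),\qquad F(\xi,\eta)=G(-\eta,\xi),\qquad\psi(t)=r^2\tanh(t/r^2),$$
$$\Phi=rP+\psi(x-x')F+\psi(y-y')G+c_0(x+y).$$
The function $P$ and the vector field $(F,G)$ are both symmetric under quarter turns of the $(\xi,\eta)$ plane.

Payoffs are
$$u_i(\sigma)=\tfrac12\sigma_i\Delta_i+8Uw\cdot\mathbf 1\{i\text{ is a leader}\},\qquad\Delta_i=\tfrac n4\big[\Phi(+1,\sigma_{-i})-\Phi(-1,\sigma_{-i})\big].$$
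We choose $c_0\in(0,r)$ so that leaders of the same class who use opposite strategies never have equal payoffs. This excludes only countably many values. ♦

**Theorem 4:** *For each $\lambda\in(0,1)$ there are $C_\lambda$ and $U_\lambda$ such that every $U\ge U_\lambda$ admits constants $\Lambda,c,p_0>0$ with the following property. For all large $n$ divisible by $2U$, there are a $(4,\Lambda)$-potential game, a network of cliques of size $U$ with*
$$d\le C_\lambda U^42^{-U},$$
*and an initial state such that, for every $p\le p_0$, under $\mathcal I(1,\lambda,p)$ and with probability at least $1-e^{-cn}$, more than half of the cliques are split in every period $t\le e^{cn}$.*

**Proof:** We use Example 2. Its potential is $n\Phi/4$, and smoothness of $\Phi$ on $[-1,1]^4$ gives a suitable $\Lambda$. We describe class $Y$. The same statements hold for class $X$ after a quarter turn. Constants in $O(r)$ and $O(r^2)$ may depend on $\lambda$ and $U$, but not on $r$.

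*Incentives.* A switch to $+1$ raises $y$ by $4/n$. A follower's switch also raises $y'$ by $4U/n$. So at every state,
$$\Delta_{\rm follower}=\Delta_{\rm leader}-U\psi'(y-y')G+O(1/n).\tag{4}$$
Since $|G|\le8w$, this gives $d\le13Uw$ for large $n$, as required. In the square $|\xi|,|\eta|\le5$ we also have
$$\Delta_{\rm leader}=P_\eta+\psi'(y-y')G+O(r)+O(1/n),\qquad P_\eta=2\xi S'(\eta)-2S(\xi).\tag{5}$$

Call a clique *divided* if its leaders do not all agree. We draw four consequences, valid in this square.

(i) In a divided clique the best paid leader earns more than the follower, by (4) and the leaders' bonus. So the success examples of all divided cliques of the class use one common strategy. It is the sign of $\Delta_{\rm leader}$ whenever that quantity is bounded away from zero.

(ii) Leaders and followers who use the same strategy have the same innovation opportunities. If $|P_\eta|\le\frac34$, nobody has one, by (4) and (5). If $|P_\eta|>\frac34$, then $G$ vanishes nearby, and their gains are exactly equal. They also copy the same success examples. Hence $|y-y'|$ decays along limit paths at rate at least $1-\lambda$.

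(iii) Suppose that $(\xi,\eta)\in\mathcal E$ and $|y-y'|\le r^3$. Then $\xi S'(\eta)\ge0$, so $P_\eta\ge-4w$. If $P_\eta\le\frac14$ then $G=8w$, and otherwise $G\ge0$. Also $\psi'(y-y')=1-O(r^2)$. In both cases $\Delta_{\rm leader}\ge3w$. So divided cliques copy $+1$, and nobody innovates to $-1$. The opposite holds on $-\mathcal E$.

(iv) If $|\eta|<w$ and $\xi\ge1$, then $P_\eta\ge2-4w$. So every user of $-1$ has an innovation opportunity. The opposite holds if $|\eta|<w$ and $\xi\le-1$.

*A measure of agreement.* Let $m=\lceil V/2\rceil$. Define $f$ on $\{0,\dots,V\}$ by $f(k)=f(V-k)$, $f(m)=0$, and
$$f(k+1)-f(k)=\delta_k:=\frac{(U/V)^{V-1-k}}{\binom{V-1}k}\qquad(m\le k<V).$$
Then $\delta_{V-1}=1$, so $f(0)=f(V)\ge1$. Direct calculation gives
$$(V-k)\delta_k=\tfrac VU\,k\delta_{k-1}\quad(m<k<V),\qquad f(k)\le eV\delta_{k-1}\quad(m<k\le V),\qquad\delta_m\le8eV2^{-U}.\tag{6}$$
The two inequalities use $(U/V)^V<e$, the decrease of the binomial coefficients beyond the middle, and $\binom{V-1}m\ge2^{V-1}/(2V)$.

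Let $z_k$ be the share of the cliques in a class that have $k$ leaders at $+1$, and put $\bar f=\sum_kz_kf(k)$. The share of undivided cliques is at most $\bar f$. We apply Lemma 1 with $T=1$ to the vector consisting of $x,y,x',y'$ and the shares $z_k$ of both classes. Put
$$\nu=\frac{1-\lambda}{24U},\qquad Q=\Big\lceil\frac{32U}{1-\lambda}\Big\rceil.$$
Let $\mathcal A$ be defined by
$$1+2\theta\le\xi\le4,\qquad-4\le\eta\le-\tfrac12,\qquad|x-x'|,|y-y'|\le r^3,\qquad\bar f_X,\bar f_Y\le\nu.$$

*Rotation.* Follow a limit path from $\mathcal A$ for time at most $24rQ/v$. Each $z_k$ changes by $O(r)$, so $\bar f\le\nu+O(r)$. By (iii), on $\mathcal E$ we have
$$\dot y\ge(1-\lambda)(1-2\bar f-y)\ge v.$$
The symmetric statements hold for falling $y$ and for $x$. Always $|\dot x|,|\dot y|\le2$. In particular the path stays in $|\xi|,|\eta|\le4$, and a coordinate that enters $[-3,3]$ remains there.

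The region in which $\xi$ must rise contains $\{\frac12\le\xi\le2,\ \eta\le1-\theta\}$. So while $\eta\le1-\theta$ we have $\xi\ge1+2\theta$, and $\eta$ rises. Its further rise to $1+3\theta$ takes time at most $4\theta r/v$. During that time $\xi$ changes by at most $\frac14$, and the path remains in $\mathcal E$.

At the end, $\eta=1+3\theta$ and $\frac34\le\xi\le4$. This lies in the quarter turn of the starting rectangle, so the argument can be repeated. Each quarter lap takes time between $3r/4$ and $6r/v$.

After $Q$ laps, at a time $\tau\in[3rQ,\,24rQ/v]$, we have $\xi=1+3\theta$ and $-3\le\eta\le-\frac34$. By (ii), also $|x-x'|,|y-y'|<r^3$. It remains to show that $\bar f(\tau)<\nu$ in each class.

*Balance of switching rates.* By (i) and (ii), all members of divided $Y$-cliques have the same rates $\alpha_+$ and $\alpha_-$ of switching to $+1$ and to $-1$. Passing to a subsequence, take weak limits of these rates along the limit path. They satisfy $1-\lambda\le\alpha_++\alpha_-\le2$.

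Put $A_\pm=\int_0^\tau\alpha_\pm\,dt$ and $A=A_++A_-$. A member of a divided clique has drift $\alpha_+(1-\sigma_i)-\alpha_-(1+\sigma_i)$. Any other player's drift differs from this expression by at most 2. Hence
$$|\dot y-(\alpha_+-\alpha_-)|\le2\nu+O(r).$$
Since $|y(\tau)-y(0)|\le8r$, the choices of $Q$ and $\nu$ give
$$|A_+-A_-|\le8r+(2\nu+O(r))\tau\le\frac{(1-\lambda)\tau}{4U}\le\frac A{4U}.\tag{7}$$

*Agreement stays low.* Replacing $z_k(t)$ by $z_k(0)$ costs $O(r^2)$. So
$$\bar f(\tau)-\bar f(0)\le\sum_kz_k(0)R_k+O(r^2),$$
where, for $0<k<V$,
$$R_k=A_+(V-k)\big(f(k+1)-f(k)\big)+A_-k\big(f(k-1)-f(k)\big),$$
and $R_0,R_V$ are specified below. There are three cases.

First let $m<k<V$. By (7), $A_+\ge3A/8$. Using (6), (7) and $k\ge U/2$,
$$R_k=k\delta_{k-1}\Big(A_+-A_--\frac{A_+}U\Big)\le-\frac{A\delta_{k-1}}{16}\le-\frac{Af(k)}{48U}\le-\frac{\lambda wrQ}3f(k).$$
The last inequality holds for large $U$ because $A\ge3(1-\lambda)rQ$. The case $0<k<V-m$ is symmetric.

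Next let $k\in\{0,V\}$. Any switch by a leader lowers $f$ by one. Each lap crosses the strip $|\eta|<w$ once in each direction, and each crossing takes time at least $wr$. By (iv), we may take
$$R_k=-\lambda VwrQ\le-\frac{\lambda wrQ}3f(k).$$

Finally let $k\in\{m,V-m\}$, where $f(k)=0$. Since $A\le96rQ/(1-\lambda)$, the bound on $\delta_m$ and the choice of $w$ give
$$R_k\le AV\delta_m\le\frac{2100\,U^22^{-U}rQ}{1-\lambda}\le\frac{\lambda wrQ\nu}6.$$

Combining the three cases, for small $r$,
$$\bar f(\tau)\le\Big(1-\frac{\lambda wrQ}3\Big)\bar f(0)+\frac{\lambda wrQ\nu}6+O(r^2)<\nu.$$
The path thus returns to the interior of $\mathcal A$, and it stays in $\mathcal O=\{\bar f_X,\bar f_Y<\frac12\}$.

For the initial state, make a share $2r$ of the $X$-cliques unanimous on $+1$, and a share $2r$ of the $Y$-cliques unanimous on $-1$. In the rest of each class, use $k=m$ and $k=V-m$ equally often and split the followers evenly. Up to rounding, $x=x'=2r$, $y=y'=-2r$ and $\bar f=O(r)$. This state lies in $\mathcal A$, and Lemma 1 completes the proof. ■

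### 4.3 Discussion

Fix $\lambda$ and write $D=\log_2(\varepsilon/d)$. Suppose that $D$ is large and that $p$ is small enough for the game at hand. Theorem 3 guarantees fast learning whenever
$$U\le D-2\log_2D.$$
Theorem 4 supplies games with dissimilarity at most $d$ and exponential delay whenever
$$U\ge D+5\log_2D.$$
The critical clique size is therefore $\log_2(\varepsilon/d)+O(\log\log(\varepsilon/d))$.

The two proofs weigh the same quantities. One innovation adds about $\varepsilon$ to the potential and may split a clique. If the most successful strategy then alternates quickly, the clique behaves like an Ehrenfest urn, and needs about $2^U$ imitations to agree again. Each imitation can remove up to $d$ from the potential. If $2^Ud$ is well below $\varepsilon$, the potential rises and play settles. If it is well above $\varepsilon$, imitation can use up all that innovation adds.

Theorem 4 is weaker than Theorem 1 in two respects. It shows that absorption is delayed, and does not assert that many players are far from a best reply throughout. Also, we do not claim that its games are coordination games in the sense of Section 2.1.

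## 5 Conclusion

Under Cartwright's conditions, the worst-case time to learn a Nash, imitation $\varepsilon$-equilibrium is exponential in the number of players. The delay can be caused entirely by combining two heuristics that are each fast alone. It survives cliques of three, arbitrarily similar role models and arbitrarily infrequent revision. In two-strategy Lipschitz potential games with finitely many attributes and infrequent revision, similarity does restore speed, but the tolerable dissimilarity roughly halves with each additional member of a clique.

Our lower bounds are worst-case statements. The games depend on the innovation probability, the initial states are chosen, and the constants in the exponents are small. Two questions remain open here. One is whether the threshold keeps base two with more than two strategies, where the monotonicity used in Lemma 4 is not available. The other is whether exponential delay at small revision probabilities can occur in potential games whose payoffs are linear in the population shares.
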